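\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Leb}{\mathrm{Leb}}
\newcommand{\Var}{\mathrm{Var}}

\begin{document}

\title{Asymptotically Optimal Regret for Cooperative Spectrum Sensing with Random-Walk Mobility and Exponentially Correlated Shadowing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In \textit{cooperative spectrum sensing} (CSS), mobile \textit{secondary users} (SUs) keep entering places whose shadowing they have not yet learned. Wang and Xu proposed \textit{online vertical federated learning} (OVFL) for this setting and proved $\mathcal O(\sqrt T)$ regret against a fixed model for convex losses. However, that guarantee does not say how much mobility must cost. In this work, we determine this cost, including its leading constant, in a stochastic version of their signal model. A fixed number $K$ of SUs follow independent Gaussian random walks with step $v$ on the unit torus. The shadowing map is Gaussian with exponential correlation, and squared-error regret is measured against the predictor that knows the map. Let $T\to\infty$ with $1/T\le v\le1$. If $v^2T\ll\ln T$, the optimal expected regret has order $v^{2/3}T/(\ln T)^{1/3}$, which is almost linear. If $v^2T\gg\ln T$, it has order $T^{2/3}$ and its leading term does not depend on $v$. One confluent hypergeometric function describes the whole transition. The lower bound covers every learner, including centralized ones. A vertical scheme that sends one scalar per sample and no coordinates attains it in the first regime, and loses a factor $K^{1/3}$ in the second.
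\end{abstract}

\section{Introduction}
Licensed spectrum can be reused only if the activity of its \textit{primary users} (PUs) is sensed reliably. In \textit{cooperative spectrum sensing} (CSS), a \textit{fusion center} (FC) infers this activity from the \textit{received signal strength} (RSS) at several \textit{secondary users} (SUs). A weak reading may mean a quiet PU or a shadowed receiver, so good fusion requires knowing the shadowing at each SU's position.

Wang and Xu~\cite{wx} introduced \textit{online vertical federated learning} (OVFL) to follow the objective shift that arises when SUs move through a shadowing map. Each SU turns its RSS and location into an embedding, and the FC combines the embeddings. For convex losses and unquantized embeddings, they prove regret $\mathcal O(\sqrt T)$ against the best fixed parameter vector. In their simulations, OVFL performs about as well as centralized training, and its test loss changes little with the mobility rate $v$. They name faster regret reduction as a goal for future work.

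Their bound leaves the cost of the objective shift open. If the model class cannot represent the shadowing map, then the comparator suffers from mobility along with the learner, and the regret hides this loss. If it can, then the learner must estimate a rough function from samples along the SUs' paths. These samples are far from independent, because a random walk in the plane revisits some places many times and misses others nearby.

In this work, we solve this problem for Gaussian random walks on a torus with Gaussian, exponentially correlated shadowing. Our contributions, under Assumptions 1--3 below, are the following. (1) We prove an asymptotic lower bound, with an explicit constant, on the regret of every learner against the predictor that knows the map. No choice of network, optimizer, quantizer or number of local iterations avoids it. (2) We show that centralized kriging attains the bound. The optimal regret is almost linear up to a horizon of order $v^{-2}\ln(1/v)$, and grows as $T^{2/3}$ afterwards. (3) We find the regret of a vertical scheme with scalar embeddings to the same precision. It is asymptotically optimal well before that horizon, and asymptotically within a factor $K^{1/3}$ of optimal whenever $vT\ge1$.

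Section II reviews earlier work, and Section III defines the model. Section IV describes the algorithm, and Section V states the regret bounds. Section VI evaluates them numerically, and Section VII concludes. Proofs are in the appendices.

\section{Related Work}
\subsection{Cooperative Spectrum Sensing}
The exponential correlation model for shadowing is due to Gudmundson~\cite{gud}. Kriging is an established way to learn shadowing maps. It has been used for CSS~\cite{kim}, and its error for given measurement sites is studied in~\cite{mal}. Recent work develops online algorithms for spectrum cartography with mobile sensors~\cite{zhuang}. We claim no novelty for kriging itself. Our subject is the smallest regret that any method can achieve when random motion chooses the sites.

\subsection{Online and Vertical Federated Learning}
Local updates and compressed embeddings in vertical federated learning are analyzed in~\cite{fedbcd,cvfl,efvfl}. After~\cite{wx}, Wang et al.~\cite{event} treated non-convex models and non-stationary streams through dynamic local regret, a criterion based on averaged gradients. Yang et al.~\cite{yang} proved regret lower bounds for distributed online convex optimization with compressed messages. These results concern optimization and communication. The obstruction studied here persists when both are free.

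\subsection{Learning Along a Random Trajectory}
For regular or independent sites, spectral formulas for the error of Gaussian process regression are well known~\cite{stein,garnier}. Our Lemma 3 is a local version of such a formula. The $T^{2/3}$ regime agrees with what independent sites would give, so that exponent is not new. Regression with null recurrent covariates has been studied at a fixed query point~\cite{karlsen}, whereas our query point moves with the walk.

We also use classical ideas from probability. Occupation times of planar Brownian motion have an exponential limit law~\cite{kr}, and we use the moment method of Darling and Kac~\cite{dk} to extend this law to several walks on a torus. Squares of shifted Gaussians, which appear in the limit, are familiar from Ray--Knight theorems~\cite{ekmrs}. Lemma 2 uses a range estimate of the kind introduced in~\cite{de}. To our knowledge, the almost linear regret regime, its constant and the transition to $T^{2/3}$ have not been obtained before.

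\section{System Model}
The network has an FC, $N$ PUs and $K$ SUs. The region is the torus $\mathbb T=\mathbb R^2/\mathbb Z^2$, so its side is the unit of length. Differences of points are represented in $[-\frac12,\frac12)^2$.

In round $t=1,\dots,T$, SU $k$ is at $p_k^t$ and collects $M$ samples. Sample $m$ has the label $y^{t,m}\in\mathbb R^N$, which lists the PUs' power levels. Let $Y^{t,m}$ be the sum of its entries. We adopt the additive RSS equation of~\cite[Sec.~VI]{wx}, and we take the path loss to be known and subtracted. This leaves
\begin{align}
x_k^{t,m}=Y^{t,m}-f(p_k^t)+\xi_k^{t,m}, \label{rss}
\end{align}
where $f$ is the unknown map of total shadowing and $\xi_k^{t,m}$ is noise.

A \textit{learner} outputs predictions $\hat y^{t,m}$, after which the labels of round $t$ are revealed to all parties. It may use all positions and RSS values up to round $t$, all earlier labels, and independent randomness. OVFL and the centralized benchmark of~\cite{wx} are learners in this sense.

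The \textit{oracle} knows $f$ and predicts $H(z^{t,m})$, where
\begin{align}
z^{t,m}=\frac1K\sum_{k=1}^K\big(x_k^{t,m}+f(p_k^t)\big),\qquad H(z)=\E\,[\,y^{t,m}\mid z^{t,m}=z\,].
\end{align}
We define the regret in round $t$ and the total regret by
\begin{align}
\Delta_t=\frac1M\sum_{m=1}^M\E\Big[\|\hat y^{t,m}-y^{t,m}\|^2-\|H(z^{t,m})-y^{t,m}\|^2\Big],\qquad \Reg_T=\sum_{t=1}^T\Delta_t .
\end{align}

Since location is one of the features, the oracle is a \emph{fixed} vertically split model. Its feature extractors are $(x,p)\mapsto x+f(p)$, and its head applies $H$ to their average. For any model class, $\Reg_T$ is the expected regret of~\cite{wx} plus the expected excess loss of the best model in hindsight over the oracle. If the class always contains the oracle, the second term is at most zero. In that case our lower bound applies directly to the regret of~\cite{wx}.

\section{Online Vertical Kriging}
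Algorithm~\ref{alg}, which we call \textit{online vertical kriging} (OVK), replaces $f$ in the oracle by local estimates. A round has three steps.

\begin{algorithm}
\caption{Online Vertical Kriging}\label{alg}
\begin{algorithmic}[1]
\For{$t=1,\dots,T$}
\For{$k=1,\dots,K$ in parallel}
\State Estimate $f(p_k^t)$ by $\hat f_k^t$, using SU $k$'s own records
\State Send $x_k^{t,m}+\hat f_k^t$ to the FC for $m=1,\dots,M$
\EndFor
\State The FC predicts $\hat y^{t,m}=H\big(\frac1K\sum_k(x_k^{t,m}+\hat f_k^t)\big)$
\State Each SU $k$ receives the labels and records $(p_k^t,\tilde f_k^t)$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsubsection{Embedding Computation}
SU $k$ holds noisy samples $\tilde f_k^s$ of the map at its earlier positions. It sets $\hat f_k^1=0$, and $\hat f_k^t=\sum_{s<t}\alpha_s\tilde f_k^s$ for $t\ge2$. The weights minimize the mean squared error given its trajectory, subject to $\sum_s\alpha_s=1$. This is ordinary kriging.

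\subsubsection{Fusion}
The FC averages the $K$ scalar embeddings and applies $H$. It receives no coordinates.

\subsubsection{Map Updating}
Once the labels arrive, SU $k$ computes
\begin{align}
\tilde f_k^t=\frac1M\sum_{m=1}^M\big(Y^{t,m}-x_k^{t,m}\big)=f(p_k^t)-\frac1M\sum_{m=1}^M\xi_k^{t,m}.
\end{align}

We also consider the centralized variant, \textit{pooled kriging}. There, $\hat f_k^t$ is the posterior mean of $f(p_k^t)$ given the earlier records of all $K$ SUs.

\section{Regret Analysis}
We first bound the regret of all learners from below, and then analyze the two algorithms. The map, the trajectories, the labels and the noise are mutually independent, and their laws are known.

\begin{assumption}
The map $f$ is a centered stationary Gaussian field on $\mathbb T$ with covariance $R(p)=\sigma_{\rm sh}^2\sum_{j\in\mathbb Z^2}e^{-|p+j|/d}$, where $\sigma_{\rm sh},d>0$.
\end{assumption}

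\begin{assumption}
The SUs start at independent uniform points. Their steps are independent $\mathcal N(0,\frac{v^2}{2}I_2)$ vectors taken modulo $\mathbb Z^2$, where $0<v\le1$.
\end{assumption}

\begin{assumption}
The labels are i.i.d.\ and bounded, and $Y^{t,m}$ is not constant. The noise variables are i.i.d.\ $\mathcal N(0,\sigma^2)$ with $\sigma>0$.
\end{assumption}

Assumption 1 is Gudmundson's model, wrapped around the torus. Assumption 2 makes $v$ the root mean square displacement per round. Assumption 3 allows discrete power levels such as those of~\cite{wx}. All parameters other than $v$ and time are fixed, and constants may depend on them. The rate $v$ may depend on the horizon.

The labels and the channel enter the results through
\begin{align}
\chi=\E\|H'(z^{t,m})\|^2,\qquad \kappa=\frac{(2\pi\lambda\sigma_0)^{2/3}}{3\sqrt3},\qquad\text{where }\ \lambda=\frac{\sigma_{\rm sh}^2}{d},\quad \sigma_0^2=\frac{\sigma^2}{M}.
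\end{align}
Here $\chi>0$, because the entries of $H'(z)$ sum to $(K/\sigma^2)\Var(Y\mid z)$. Mobility enters through
\begin{align}
\tau_t=t\,v^{2/3},\qquad a_t=\frac{\ln\tau_t}{\pi v^2}.
\end{align}
Let $Z$ be a circular complex Gaussian variable with $\E|Z|^2=1$. Define
\begin{align}
D(a,b)&=\E\,\big|\sqrt b+\sqrt a\,Z\big|^{-2/3},\\
\Psi(u)&=\Gamma(\tfrac23)\,{}_1F_1(\tfrac13;2;-u)=\frac{3}{2\Gamma(\frac13)}\int_0^1e^{-ux}\Big(\frac{1-x}{x}\Big)^{2/3}dx, \label{psi}\\
B_J&=\frac{\chi\kappa}{K}\,T\,a_T^{-1/3}\,\Psi\Big(\frac{JT}{a_T}\Big).
\end{align}
The index $J$ counts the SUs whose records are used in each estimate.

\subsection{A lower bound for every learner}
\begin{theorem}\label{thm:lower}
Under Assumptions 1--3, every learner satisfies
\begin{align}
\Delta_t&\ge(1-o(1))\,\frac{\chi\kappa}{K}\,D(a_t,Kt)&&\text{as }\tau_t\to\infty,\\
\Reg_T&\ge(1-o(1))\,B_K&&\text{as }\tau_T\to\infty.
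\end{align}
The $o(1)$ terms are uniform over $v\in(0,1]$ and over all learners.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:t1}.
\end{proof}

The formula has a simple reading. With $w$ records per unit area around an SU, the map can be estimated there with error variance about $\kappa w^{-1/3}$. Independent sites would give $w\approx Kt$. Under mobility, $w$ is random, and behaves like the Rician power $|\sqrt{Kt}+\sqrt{a_t}Z|^2$. The term $a_t$ comes from the clusters of returns that a planar walk makes to each place it visits.

\subsection{Regret with and without pooling}
\begin{theorem}\label{thm:upper}
Let $J=K$ for pooled kriging and $J=1$ for OVK. Under Assumptions 1--3, uniformly over $v\in(0,1]$,
\begin{align}
\Delta_t&=(1+o(1))\,\frac{\chi\kappa}{K}\,D(a_t,Jt)&&\text{as }\tau_t\to\infty,\\
\Reg_T&=(1+o(1))\,B_J+\mathcal O(\ln T)&&\text{as }\tau_T\to\infty.
\end{align}
\end{theorem}
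\begin{proof}
See Appendix~\ref{app:t2}.
\end{proof}

\begin{corollary}\label{cor}
Under Assumptions 1--3, let $T\to\infty$ with $vT\ge1$, and let $\Reg_T^*$ be the infimum of the regret over all learners. Then $\Reg_T^*\sim B_K$, and the regret of OVK is at most $(K^{1/3}+o(1))\Reg_T^*$. Moreover:
\begin{enumerate}
\item If $v^2T/\ln T\to0$, then the regret of OVK is $(1+o(1))\Reg_T^*$, and
\begin{align}
\Reg_T^*\sim\frac{\chi\kappa}{K}\,\Gamma(\tfrac23)\Big(\frac{\pi v^2}{\ln(Tv^{2/3})}\Big)^{1/3}\,T .
\end{align}
\item If $v^2T/\ln T\to\infty$, then the regret of OVK is $(K^{1/3}+o(1))\Reg_T^*$, and
\begin{align}
\Reg_T^*\sim\tfrac32\,\chi\kappa\,K^{-4/3}\,T^{2/3}.
\end{align}
\end{enumerate}
\end{corollary}
\begin{proof}
See Appendix~\ref{app:t2}.
\end{proof}

The second case includes every fixed $v$. Hence no modification of OVFL has $\mathcal O(\sqrt T)$ regret against the oracle. This is consistent with~\cite{wx}: whenever an $\mathcal O(\sqrt T)$ bound holds in expectation for a model class, the best model in that class must itself lose $\Omega(T^{2/3})$ to the oracle.

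The first case limits what a learned map can offer slowly moving SUs. Suppose that each SU keeps no map, and simply averages its last $\lceil v^{-2/3}\rceil$ records. By \eqref{ma}, the regret is then $\mathcal O(v^{2/3}T+\ln T)$. Unlimited memory, computation and data sharing improve on this by a factor of at most $\mathcal O((\ln T)^{1/3})$.

The factor $K^{1/3}$ is a statement about OVK. We do not claim it for all vertical protocols, since an unrestricted real embedding can encode the raw data.

\section{Numerical Results}
This section evaluates the formulas and reports no simulations. For $K=4$, the default in~\cite{wx}, the limiting ratio between the regret of OVK and the optimal regret is as follows.
\begin{center}
\begin{tabular}{c|ccccc}
$u=T/a_T$ & $0$ & $1/4$ & $1$ & $4$ & $\infty$\\ \hline
$\Psi(u)$ & $1.354$ & $1.301$ & $1.170$ & $0.889$ & $0$\\
$B_1/B_4=\Psi(u)/\Psi(4u)$ & $1$ & $1.11$ & $1.32$ & $1.51$ & $1.59$
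\end{tabular}
\end{center}

\textbf{Effect of the horizon}. The experiments of~\cite{wx} use a side of $500$\,m and $T=300$. If their mobility rates $1$ and $5$ are read as meters per round, then $T/a_T<0.04$. This lies in the range where pooling brings almost nothing, in agreement with their comparison of OVFL and centralized training. The agreement is only qualitative, since $\tau_T<14$ there and our results are asymptotic.

\textbf{Effect of the number of PUs}. In \eqref{rss}, the RSS depends on the label only through $Y$. Suppose that the power levels are independent and uniform on $\{1,2,3,4\}$. Each has conditional mean $Y/N$ given $Y$, so even the oracle has mean squared error at least $\frac54(1-1/N)$ per PU. This floor does not depend on $v$. A test loss that changes little with $v$ is therefore compatible with a regret that grows roughly as $v^{2/3}$.

\section{Conclusion}
We determined the leading term of the optimal regret in mobile CSS under Gaussian random-walk mobility and exponentially correlated shadowing on a torus. It is almost linear up to a horizon of order $v^{-2}\ln(1/v)$, and has order $T^{2/3}$ afterwards. In the first regime, scalar embeddings do as well as centralizing all data.

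Three questions remain. The first is to treat a number of SUs that grows with the horizon. The second is to replace \eqref{rss} by a model in which each PU has its own multiplicative gain, so that individual powers can be identified. The third is to attain the same constant with limited storage, since kriging keeps every record.

\appendices

\section{Proof of Lemma 1}
The following notation is used in all appendices. The letters $c$ and $C$ denote positive constants independent of $t$ and $v$. For $J\in\{1,K\}$, write
\begin{align}
\tau=\tau_t,\qquad a=a_t,\qquad \rho=a+Jt,\qquad h=\rho^{-1/3},\qquad \Lambda=\pi v^2\rho .
\end{align}
We have $t\ge\tau$ and $\Lambda\ge\ln\tau$. Hence $\tau\to\infty$ implies $h\to0$ and $\Lambda\to\infty$.

The \emph{sites} of SU $k$ are the points $p_j^s$ with $s<t$, where $j=k$ if $J=1$ and $j$ is arbitrary if $J=K$. We describe them by the measure
\begin{align}
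\mu_k=h\sum_{\text{sites }q}\delta_{(q-p_k^t)/h} \label{mu}
\end{align}
on $\mathbb R^2$. Let $X_s$ be the walk of Assumption 2 started at $X_0=0$. The current positions $p_j^t$ are independent, uniform, and independent of all earlier steps. Therefore $(p_k^{t-s}-p_k^t)_s$ is a copy of $X$. For $j\ne k$, the sequence $(p_j^{t-s}-p_k^t)_s$ is a walk with a uniform start. These $K$ walks are independent.

\begin{lemma}
If $\tau\to\infty$ and $a/\rho\to\gamma\in[0,1]$, then $\mu_k$ converges in distribution, for the vague topology, to $W_\gamma\cdot\Leb$, where $W_\gamma=|\sqrt{1-\gamma}+\sqrt\gamma\,Z|^2$.
\end{lemma}

\begin{proof}
\emph{Step 1: the transition kernel.} Put $\beta=(1-\gamma)/J=\lim t/\rho$. The density of $X_s$ on $\mathbb T$ is
\begin{align}
P_s(p)=\sum_{j\in\mathbb Z^2}\frac{1}{\pi v^2s}\,e^{-|p+j|^2/(v^2s)} .
\end{align}
For $x\in\mathbb R^2\setminus\{0\}$, define the measure $\nu_x=\rho^{-1}\sum_{s=1}^tP_s(hx)\,\delta_{s/t}$ on $[0,1]$. We claim that
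\begin{align}
\nu_x\to\nu:=\gamma\delta_0+\beta\,\Leb\ \text{ weakly},\qquad \nu_x([0,1])\le C\big(1+\big|\ln|x|\big|\big), \label{nu}
\end{align}
where the bound holds on any bounded set of $x$ once $\tau$ is large.

Consider first the terms $j\ne0$. Since $|p+j|\ge|j|/2$ on $[-\frac12,\frac12]^2$, their sum is bounded uniformly in $v^2s$. It tends to $1$ uniformly in $p$ as $v^2s\to\infty$. If $\beta=0$, these terms contribute mass $\mathcal O(t/\rho)\to0$. If $\beta>0$, then $v^2t=(t/\rho)\Lambda/\pi\to\infty$, and their contribution tends to $\beta\,\Leb$.

The term $j=0$ has mass $\Lambda^{-1}\sum_{s\le t}e^{-\zeta/s}/s$, where $\zeta=h^2|x|^2/v^2$. Use $e^{-\zeta/s}/s\le1/\zeta$ for $s\le\zeta$, and $1-e^{-\zeta/s}\le\zeta/s$ for $s>\zeta$. This gives
\begin{align}
\sum_{s\le t}\frac{e^{-\zeta/s}}{s}=\ln^+\min\{t,t/\zeta\}+\mathcal O(1).
\end{align}
Now $t\ge\tau$ and $t/\zeta=\tau(\Lambda/\pi)^{2/3}|x|^{-2}$. The mass is therefore
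\begin{align}
\frac{\ln\tau+\mathcal O\big(\ln\Lambda+\big|\ln|x|\big|\big)}{\Lambda}.
\end{align}
It tends to $\gamma$, because $\ln\tau/\Lambda=a/\rho$. For each $\varepsilon>0$, the part with $s>\varepsilon t$ is at most $1/(\varepsilon\Lambda)\to0$. This proves \eqref{nu}.

\emph{Step 2: moments.} Let $g\ge0$ be continuous with compact support and $\int g=1$. Put $L=h\sum_{s=1}^{t-1}g(X_s/h)$. By the Markov property and $h^3=1/\rho$, the terms of $\E L^l$ with $l$ distinct times sum to
\begin{align}
l!\int\prod_{i=1}^lg(x_i)\;\big(\nu_{x_1}*\nu_{x_2-x_1}*\cdots*\nu_{x_l-x_{l-1}}\big)\big([0,1)\big)\,dx_1\cdots dx_l .
\end{align}
The terms with repeated times are bounded by $\mathcal O(h)$ times such sums of lower order. The bound in \eqref{nu} is locally integrable, and $\nu^{*l}$ has no atom at $1$. Dominated convergence gives
\begin{align}
\frac{\E L^l}{l!}\to\nu^{*l}([0,1))=\sum_{i=0}^l\binom li\gamma^{l-i}\frac{\beta^i}{i!}.
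\end{align}
Multiplying by $u^l$ and summing over $l\ge0$ gives $(1-\gamma u)^{-1}e^{\beta u/(1-\gamma u)}$ for $|u|<1$.

For a walk with a uniform start, $\nu_{x_1}$ is replaced by $\rho^{-1}\sum_{s\le t}\delta_{s/t}$, which tends to $\beta\,\Leb$. For $l\ge1$ the limit becomes $\sum_{i=0}^{l-1}\binom{l-1}{i}\gamma^{l-1-i}\beta^{i+1}/(i+1)!$, and the generating function becomes $e^{\beta u/(1-\gamma u)}$.

By independence of the $J$ walks, the moments of $\mu_k(g)$ converge to those with moment generating function
\begin{align}
\frac1{1-\gamma u}\exp\frac{(1-\gamma)u}{1-\gamma u}=\E\,e^{uW_\gamma}. \label{mgf}
\end{align}
This function is finite near $0$, so $\mu_k(g)\to W_\gamma$ in distribution. Random measures converge in distribution if their integrals against every nonnegative continuous function of compact support do~\cite[Thm.~16.16]{kal}. The lemma follows.
\end{proof}

\section{Proof of Lemma 2}
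To pass from convergence in distribution to expected errors, we must control the event that an SU has few records nearby. Let $V_k$ be the mean squared error of the OVK estimate $\hat f_k^t$, given the trajectories.

\begin{lemma}
For all $t$, $(\E V_k^4)^{1/4}\le C(1/t+v^{2/3})$. There is a constant $\tau_0\ge3$ such that $\E V_k^2\le Ch^2$ whenever $\tau\ge\tau_0$.
\end{lemma}

\begin{proof}
We drop the index $k$. The case $t=1$ is trivial, so let $t\ge2$. Since $R$ is Lipschitz, $\E(f(p)-f(q))^2\le C|p-q|$. By convexity, the plain average of the records at sites $q_1,\dots,q_l$ has mean squared error at most
\begin{align}
\frac{\sigma_0^2}{l}+\frac Cl\sum_{i=1}^l|q_i-p^t| . \label{avg}
\end{align}
This also bounds $V$. For the last $l=\min\{t-1,\lceil v^{-2/3}\rceil\}$ sites, the $L^4$ norm of \eqref{avg} is at most
\begin{align}
C\big(1/l+v\sqrt l\big)\le C\big(1/t+v^{2/3}\big), \label{ma}
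\end{align}
which proves the first claim.

For $0<r\le1$, let $n_t$ be the number of rounds $s<t$ with $|p^s-p^t|\le r$. By \eqref{avg}, there is a constant $C_1$ such that $n_t\ge1/r$ implies $V\le C_1r$. In particular, $V\le C_1$ always.

Partition $\mathbb T$ into $\lceil2/r\rceil^2\le9/r^2$ equal squares, each of diameter at most $r$. Let $A$ be the number of squares visited by round $t$. In each square, only the first $\lceil1/r\rceil$ visits can have $n_s<1/r$. Time reversal shows that $n_s$ is stochastically increasing in $s$. Hence
\begin{align}
\PP(n_t<1/r)\le\frac1t\sum_{s\le t}\PP(n_s<1/r)\le\frac{2\,\E A}{rt}.
\end{align}
Let $G=\sum_{s=1}^t\PP(|X_s|\le r)$. After first entering a square, the walk spends on average $G$ of the next $t$ rounds within distance $r$ of the entry point. Each round up to $2t$ is counted in this way for at most $C$ squares. The strong Markov property gives $G\,\E A\le Ct$, and so
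\begin{align}
\PP(V>C_1r)\le\frac{C}{rG}.
\end{align}

We bound $G$ from below in two ways. First, $X_s$ is the difference of two i.i.d.\ variables, and these fall in the same square with probability at least $r^2/9$. Thus $G\ge r^2t/9$. Second, for $s\ge r^2/v^2$,
\begin{align}
\PP(|X_s|\le r)\ge1-e^{-r^2/(v^2s)}\ge\frac{r^2}{2v^2s}.
\end{align}
Put $r_0=v^{2/3}\tau^{1/4}$. If $r\le r_0$, this applies to all $s\in[t/\sqrt\tau,t]$, so $G\ge cr^2a$ for large $\tau$. Altogether,
\begin{align}
\PP(V>C_1r)\le C(h/r)^3\qquad\text{if }t\ge a\text{ or }r\le r_0 . \label{tail}
\end{align}
For $r>1$ the left side is zero, so \eqref{tail} needs no restriction to $r\le1$.

If $t\ge a$, integrating \eqref{tail} gives $\E V^2\le Ch^2$. If $t<a$, the same integration bounds the contribution of $\{V\le C_1r_0\}$. In this case $h$ has order $v^{2/3}(\ln\tau)^{-1/3}$. The Cauchy--Schwarz inequality, \eqref{ma} and \eqref{tail} then give
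\begin{align}
\E\big[(V/h)^2\,\mathbf 1\{V>C_1r_0\}\big]\le C(\ln\tau)^{2/3}\,\tau^{-3/8}\le C,
\end{align}
which completes the proof.
\end{proof}

\section{Proof of Lemma 3}
This lemma concerns deterministic sites. Along a sequence $h\to0$, we are given centers $p_1,\dots,p_I$, with $I$ fixed, and a finite list of sites $q$. At each site we observe $f(q)+\epsilon_q$, with independent $\mathcal N(0,\sigma_0^2)$ noise. Define $\mu_i$ by \eqref{mu} with center $p_i$.

\begin{lemma}
Suppose that the centers converge to distinct points, and that $\mu_i\to w_i\,\Leb$ vaguely with $w_i>0$. Then the posterior variance of $\sum_if(p_i)$ is
\begin{align}
h\Big(\kappa\sum_iw_i^{-1/3}+o(1)\Big).
\end{align}
The same expression gives the least mean squared error among linear estimators whose weights sum to $I$.
\end{lemma}

\begin{proof}
Put $c_0=2\pi\lambda$. The Fourier coefficients of $R$ are $S(\omega)=c_0(d^{-2}+|\omega|^2)^{-3/2}$ for $\omega\in2\pi\mathbb Z^2$. The function $R$ is smooth away from $0$, and $R(p)=R(0)-\lambda|p|+\mathcal O(|p|^2)$. Polar coordinates and $\int_0^\infty u(1+u^3)^{-1}du=2\pi/(3\sqrt3)$ give
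\begin{align}
\frac1{(2\pi)^2}\int_{\mathbb R^2}\frac{d\omega}{|\omega|^3/c_0+w/\sigma_0^2}=\kappa w^{-1/3}. \label{wiener}
\end{align}
It suffices to bound the posterior variance from below and the constrained error from above.

\emph{Lower bound.} Fix real $\psi_i\in C_c^\infty(\mathbb R^2)$, and put $\varphi(p)=h\sum_i\psi_i((p-p_i)/h)$. The summands have disjoint supports for small $h$. Let $\varphi^\sharp$ be the smooth function with Fourier coefficients $\hat\varphi/S$, and set
\begin{align}
U=\int_{\mathbb T}f\varphi^\sharp-\sigma_0^{-2}\sum_q\varphi(q)\epsilon_q .
\end{align}
Then $\E[Uf(p)]=\varphi(p)$ for every $p$, so $U$ is uncorrelated with every observation. Let $e$ be $\sum_if(p_i)$ minus its posterior mean. That mean is linear in the observations, so $\E[eU]=h\sum_i\psi_i(0)$. From $\E(e-U)^2\ge0$ we obtain
\begin{align}
\frac{\E e^2}{h}\ge2\sum_i\psi_i(0)-\frac1h\sum_\omega\frac{|\hat\varphi(\omega)|^2}{S(\omega)}-\sum_i\frac{\mu_i(\psi_i^2)}{\sigma_0^2}. \label{dual}
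\end{align}
The middle term is
\begin{align}
\frac1h\sum_\omega\frac{|\hat\varphi(\omega)|^2}{S(\omega)}=\frac{h^2}{c_0}\sum_{\omega\in2\pi\mathbb Z^2}\Big|\sum_i\hat\psi_i(h\omega)e^{-\mathrm i\,\omega\cdot p_i}\Big|^2\Big(\frac{h^2}{d^2}+|h\omega|^2\Big)^{3/2}.
\end{align}
Expand the square. The diagonal terms are Riemann sums of mesh $2\pi h$.

A cross term has the form $h^2\sum_\omega F_h(h\omega)e^{-\mathrm i\,\omega\cdot(p_i-p_j)}$, where $F_h$ and its gradient decay rapidly, uniformly in $h$. Choose a coordinate $l$ in which the limits of $p_i$ and $p_j$ differ on the torus. Shifting $\omega$ by $2\pi$ in that coordinate shows that the cross term times $1-e^{2\pi\mathrm i(p_i-p_j)_l}$ is $\mathcal O(h)$. This factor stays away from zero, so the cross term tends to zero.

The right side of \eqref{dual} therefore converges to $\sum_i[2\psi_i(0)-Q_{w_i}(\psi_i)]$, where
\begin{align}
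Q_w(\psi)=\frac1{(2\pi)^2}\int|\hat\psi(\omega)|^2\Big(\frac{|\omega|^3}{c_0}+\frac{w}{\sigma_0^2}\Big)d\omega .
\end{align}
The form $Q_w$ is an equivalent squared norm on the Sobolev space of order $3/2$. In that space, $C_c^\infty$ is dense and $\psi\mapsto\psi(0)=(2\pi)^{-2}\int\hat\psi$ is continuous. Completing the square shows that $\sup_\psi[2\psi(0)-Q_w(\psi)]$ equals \eqref{wiener}. This proves the lower bound.

\emph{Upper bound.} Fix continuous real functions $g_i$ with compact support and integral $1$. Estimate $f(p_i)$ with weights proportional to $g_i((q-p_i)/h)$, normalized to sum to $1$. This is possible for small $h$, because $\mu_i(g_i)\to w_i>0$.

The signed measure $\eta_i=\delta_0-g_i\mu_i/\mu_i(g_i)$ has total mass zero. Its support and total variation are bounded uniformly in $h$. By the expansion of $R$ at $0$, the error variance divided by $h$ is
\begin{align}
-\lambda\iint|x-x'|\,d\eta_i(x)\,d\eta_i(x')+\sigma_0^2\frac{\mu_i(g_i^2)}{\mu_i(g_i)^2}+\mathcal O(h).
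\end{align}
This converges to $\mathcal E_{w_i}(g_i)$, where, with $\eta=\delta_0-g\,dx$,
\begin{align}
\mathcal E_w(g)&=-\lambda\iint|x-x'|\,d\eta(x)\,d\eta(x')+\frac{\sigma_0^2}{w}\int g^2 \label{space}\\
&=\frac1{(2\pi)^2}\int\Big(\frac{c_0|1-\hat g(\omega)|^2}{|\omega|^3}+\frac{\sigma_0^2|\hat g(\omega)|^2}{w}\Big)d\omega . \label{freq}
\end{align}
The second line uses $2\pi|x|=\int(1-\cos\omega\cdot x)|\omega|^{-3}d\omega$.

For $i\ne j$ and small $h$, the two estimates use disjoint sites. The covariance of their errors is thus $\iint R(p_i-p_j+h(x-x'))\,d\eta_i(x)\,d\eta_j(x')$. This is $\mathcal O(h^2)$, because $R$ is smooth near $p_i-p_j$ and both measures have mass zero.

It remains to optimize $g$. The integrand in \eqref{freq} is minimized by $\hat g^*(\omega)=(1+\sigma_0^2|\omega|^3/(c_0w))^{-1}$, and the resulting value is \eqref{wiener}. The function $\hat g^*$ is radial and integrable, and its weak derivatives up to order three are square integrable. So $g^*$ is real and continuous, and $(1+|x|)^3g^*\in L^2$. The Cauchy--Schwarz inequality gives $\int(1+|x|)|g^*|<\infty$, and $\int g^*=\hat g^*(0)=1$.

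Smooth truncations of $g^*$, normalized to have integral $1$, thus converge to $g^*$ in $L^2$ and in $L^1((1+|x|)dx)$. Expression \eqref{space} is continuous under this convergence. Hence $\inf_g\mathcal E_w(g)=\kappa w^{-1/3}$, which proves the upper bound.
\end{proof}

\section{Proof of Theorem 1}\label{app:t1}
\emph{Step 1: properties of $D$.} Combine $x^{-1/3}=\Gamma(\frac13)^{-1}\int_0^\infty s^{-2/3}e^{-sx}ds$ with $\E e^{-s|\sqrt u+Z|^2}=(1+s)^{-1}e^{-us/(1+s)}$. Changing the variable to $s/(1+s)$ gives
\begin{align}
D(1,u)=\frac1{\Gamma(\frac13)}\int_0^1e^{-ux}x^{-2/3}(1-x)^{-1/3}dx=\Gamma(\tfrac23)\,{}_1F_1(\tfrac13;1;-u).
\end{align}
In particular, $u^{1/3}D(1,u)\to1=D(0,1)$ as $u\to\infty$. So $D$ is positive, continuous and homogeneous of degree $-1/3$ on $[0,\infty)^2\setminus\{0\}$. Consequently, $D(a,b)$ has order $(a+b)^{-1/3}$, and changing its arguments by factors $1+o(1)$ changes it by a factor $1+o(1)$. Integrating the hypergeometric series term by term gives
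\begin{align}
\int_0^TD(a,Jt)\,dt=Ta^{-1/3}\Psi(JT/a). \label{int}
\end{align}

\emph{Step 2: expected variances.} Let $\bar f=\frac1K\sum_kf(p_k^t)$. Given the trajectories, let $V^+$ be the posterior variance of $\bar f$ from all records before round $t$. Let $V^-$ be the posterior variance when the records of round $t$ are added. Both depend only on the trajectories, and
\begin{align}
V^-\le V^+\le\frac1K\sum_kV_k . \label{order}
\end{align}
We claim that, uniformly in $v$ as $\tau\to\infty$,
\begin{align}
\E V^\pm\sim\frac\kappa K\,D(a,Kt),\qquad \E V_k\sim\kappa\,D(a,t). \label{var}
\end{align}

Take $J=K$ and any sequence of pairs $(t,v)$ with $\tau\to\infty$. It is enough to prove the claim along a subsequence. By Lemma 1, we may assume that $a/\rho\to\gamma$ and that the tuple $(p_k^t,\mu_k)_{k\le K}$ converges in distribution. The variances are functions of this tuple. By Skorokhod's representation theorem, we may take the convergence to be almost sure.

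The limiting centers are independent and uniform, hence distinct. The limiting measures are $w_k\,\Leb$, where each $w_k$ has the law of $W_\gamma$ and is almost surely positive. The sites of round $t$ add only mass $Kh\to0$. Lemma 3 therefore gives
\begin{align}
V^\pm/h\to\kappa K^{-2}\sum_kw_k^{-1/3}\quad\text{almost surely}.
\end{align}
By \eqref{order} and Lemma 2, $V^\pm/h$ is bounded in $L^2$. Hence $\E V^\pm/h\to(\kappa/K)D(\gamma,1-\gamma)$. Step 1 gives $D(a,Kt)/h\to D(\gamma,1-\gamma)$, which proves the first part of \eqref{var}. The second part follows from the same argument with $J=1$ and one center, using the last sentence of Lemma 3.

\emph{Step 3: from variance to regret.} Fix a sample of round $t$ and drop its indices. Given $f$ and everything the learner has seen, $z$ is sufficient for $y$, so the conditional mean of $y$ is $H(z)$. Therefore
\begin{align}
\E\|\hat y-y\|^2-\E\|H(z)-y\|^2=\E\|\hat y-H(z)\|^2. \label{pyth}
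\end{align}
The derivatives $H'$ and $H''$ are bounded, since they are constant multiples of conditional joint cumulants of the bounded variables $y$ and $Y$.

Let $\mathcal F$ contain the learner's information and also the labels of round $t$. Given $\mathcal F$, the variable $z$ is Gaussian with variance $V^-\le R(0)$ and some mean $\bar z$. Since $\hat y$ is $\mathcal F$-measurable, Taylor's formula yields
\begin{align}
\E\big[\|\hat y-H(z)\|^2\mid\mathcal F\big]&\ge\operatorname{tr}\operatorname{Cov}(H(z)\mid\mathcal F)=V^-\|H'(\bar z)\|^2+\mathcal O\big((V^-)^{3/2}\big)\notag\\
&=\E\big[V^-\|H'(z)\|^2\mid\mathcal F\big]+\mathcal O\big((V^-)^{3/2}\big).
\end{align}
The variable $z=Y+\frac1K\sum_k\xi_k$ is independent of the trajectories, and hence of $V^-$. Lemma 2 now gives $\Delta_t\ge\chi\,\E V^--\mathcal O(h^{3/2})$. Together with \eqref{var}, this proves the bound for a single round.

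\emph{Step 4: summation.} Fix $\varepsilon\in(0,1)$, and let $\tau_T\to\infty$. Uniformly for $t\in[\varepsilon T,T]$, we have $\tau_t\to\infty$ and $a_t/a_T\to1$. By Step 1, for $J\in\{1,K\}$,
\begin{align}
\sum_{\varepsilon T<t\le T}D(a_t,Jt)\sim\int_{\varepsilon T}^TD(a_T,Jt)\,dt . \label{sum}
\end{align}
The integral over $[0,T]$ has order $T(a_T+T)^{-1/3}$. Since $a_T+t\ge(t/T)(a_T+T)$, the interval $[0,\varepsilon T]$ carries a fraction $\mathcal O(\varepsilon^{2/3})$ of it. All $\Delta_t$ are nonnegative by \eqref{pyth}. Thus \eqref{int} gives $\Reg_T\ge(1-\mathcal O(\varepsilon^{2/3})-o(1))B_K$. Letting $\varepsilon\to0$ finishes the proof. \hfill$\square$

\section{Proofs of Theorem 2 and Corollary 1}\label{app:t2}
Both algorithms predict $H(z+e)$, where $e=\frac1K\sum_ke_k$ and $e_k=\hat f_k^t-f(p_k^t)$. The error $e$ depends only on the map, the trajectories and earlier noise, so it is independent of $z$. Given the trajectories, it is centered Gaussian with variance at most $\frac1K\sum_kV_k$. By \eqref{pyth}, Taylor's formula and Lemma 2, for $\tau\ge\tau_0$,
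\begin{align}
\Delta_t=\chi\,\E e^2+\mathcal O(\E|e|^3)=\chi\,\E e^2+\mathcal O(h^{3/2}).
\end{align}
For pooled kriging, $\E e^2=\E V^+$.

For OVK, the weights $\alpha_s$ depend only on the steps of the walk, because $f$ is stationary. Given these steps and $f$, every position $p_k^s$ is uniform. The conditional mean of $e_k$ is thus $(\sum_s\alpha_s-1)\int_{\mathbb T}f=0$. Given $f$, the errors of different SUs are independent. Hence they are uncorrelated, and $\E e^2=\E V_1/K$. In both cases, \eqref{var} gives the stated formula for $\Delta_t$.

To sum over rounds, use \eqref{int} and \eqref{sum} for $t>\varepsilon T$. For the remaining rounds, $H$ is Lipschitz, so $\Delta_t\le C\,\E V_1$. If $\tau_t<\tau_0$, the first part of Lemma 2 gives $\Delta_t\le C/t$, and these rounds contribute $\mathcal O(\ln T)$. If $\tau_t\ge\tau_0$, then $a_t\ge(t/T)a_T$, because $(\ln x)/x$ decreases for $x\ge3$. The second part of Lemma 2 then gives
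\begin{align}
\Delta_t\le C(a_t+t)^{-1/3}\le C(t/T)^{-1/3}(a_T+T)^{-1/3}.
\end{align}
Such rounds with $t\le\varepsilon T$ contribute $\mathcal O(\varepsilon^{2/3})B_J$. Letting $\varepsilon\to0$ proves Theorem~\ref{thm:upper}.

For the corollary, $1/T\le v\le1$ gives $T^{1/3}\le\tau_T\le T$. So $\tau_T\to\infty$, and $T/a_T$ has order $v^2T/\ln T$. Also $B_J\ge c\min\{T^{2/3},\tau_T(\ln\tau_T)^{-1/3}\}$, so the term $\mathcal O(\ln T)$ is negligible. The two theorems give $\Reg_T^*\sim B_K$, while OVK has regret asymptotic to $B_1$.

By \eqref{psi}, $\Psi$ is continuous with $\Psi(0)=\Gamma(\frac23)$, and
\begin{align}
u^{1/3}\Psi(u)=\frac{3}{2\Gamma(\frac13)}\int_0^ue^{-x}x^{-2/3}(1-x/u)^{2/3}dx
\end{align}
increases to $3/2$. With $u=T/a_T$, monotonicity gives $B_1/B_K=\Psi(u)/\Psi(Ku)\le K^{1/3}$. The limits $u\to0$ and $u\to\infty$ give the two cases. \hfill$\square$

\end{document}
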